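\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Dn}{\Delta^{(n)}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{The Value of Short Selling in Stochastic Portfolio Theory:\\ A Capacity Law for Relative Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the market weights stay in a convex set $K$, a portfolio can sell short without risking bankruptcy. This paper determines how much can be gained by doing so. We study the least amount of market volatility, measured by cumulative excess growth, that any path-dependent strategy needs per unit of guaranteed logarithmic outperformance.

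Our central result is a \emph{capacity law}. With unrestricted short selling and frequent rebalancing, this amount lies between $\max\{C-1,\,4C/j_0^2\}$ and $C$, where $C$ is the Shannon capacity of $K$ and $j_0$ is the first zero of the Bessel function $J_0$. This holds for every convex state space in every dimension, and both multiplicative constants are sharp. For long-only strategies on symmetric or capped state spaces, the capacity is replaced by Shtarkov's minimax regret. On symmetric state spaces we also determine the optimum under every short-sale budget, up to a universal factor.

For Pareto capital distributions these laws give a \emph{phase transition at Zipf's law}. In a market with $n$ stocks, short selling multiplies the best guaranteed rate by a factor of order $\log n$ when the Pareto exponent is below one, by a factor tending to $2$ at exponent one, and by a factor tending to $1$ above one.
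\end{abstract}

\section{Introduction}

\subsection{Background}
Consider $n\ge2$ stocks whose market weights $\mu(t)$, $t=0,1,\ldots$, lie in the open simplex
\[
\Dn=\{p\in H:\ p_i>0\text{ for all }i\},\qquad H=\Big\{p\in\mathbb R^n:\ \sum_i p_i=1\Big\}.
\]
An investor who holds the portfolio $\pi(t)\in H$ has wealth relative to the market given by
\[
V(0)=1,\qquad \frac{V(t+1)}{V(t)}=\ip{\pi(t)}{\frac{\mu(t+1)}{\mu(t)}}.
\]

\paragraph{Convention.}
Topological notions are relative to $H$, and quotients of vectors are taken coordinatewise. The vertices of the simplex are $e_1,\ldots,e_n$, and its barycenter is $\bar e$. We write $\KL pq=\sum_ip_i\log(p_i/q_i)$. A set or function is \emph{symmetric} if it is invariant under permutations of the coordinates.

\medskip
The standard measure of market volatility in Stochastic Portfolio Theory is the \emph{cumulative excess growth} of the market portfolio \cite{F02,FK05,FKR18}. In discrete time \cite{PW13,CW25} it is
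\[
\Gamma(t)=\sum_{s=0}^{t-1}\KL{\mu(s)}{\mu(s+1)}.
\]
Fernholz and Karatzas \cite{FK05} showed that entropy-weighted portfolios convert $\Gamma$ into outperformance. Pal and Wong \cite{PW16} characterized the long-only pseudo-arbitrages through concave generating functions.

Xu and Cui \cite{XC26} extended this characterization to long-short portfolios on a convex state space $K\subset\Dn$. They call $\pi:K\to H$ \emph{bankruptcy-proof} if $\ip{\pi(p)}{q/p}>0$ for all $p,q\in K$. They show that short positions arise when the generating function has no non-negative concave extension to the simplex, and they construct examples by barycentric scaling. Their examples beat the corresponding long-only portfolios on data. This leads to the questions of the present paper. Does the best long-short strategy beat the \emph{best} long-only strategy? By how much, and which feature of $K$ decides this?

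Optimality has been studied from several other directions. Wong \cite{W15} gave a condition for a long-only portfolio to be undominated. Larsson and Ruf \cite{LR21} and Lai, Shkolnikov and Soner \cite{LSS25} characterized time horizons beyond which relative arbitrage exists. Kardaras and Robertson \cite{KR12,KR21} and Bayraktar and Huang \cite{BH13} expressed robust growth rates through eigenvalue and variational problems, given a covariance structure or bounds on it. Itkin and Larsson \cite{IL22} observed that the resulting strategies can require heavy short selling, and they optimized over concave generated long-only portfolios for a given covariance and invariant density. In \cite{XC26b}, Xu and Cui computed the worst-case growth of a \emph{fixed} generated portfolio by means of balanced transition measures.

Here we assume no covariance structure and optimize over all strategies. To our knowledge, the optimal performance has not previously been estimated from both sides on general state spaces, nor compared across short-sale constraints.

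\subsection{State Spaces, Budgets and the Cost of Outperformance}
A \emph{state space} is a nonempty open convex set $K\subset\Dn$. We call it \emph{interior} if $\overline K\subset\Dn$, which is the standing assumption of \cite{XC26}. For a \emph{short-sale budget} $L\in[0,\infty]$, let
\[
\Pi_L=\Big\{w\in H:\ \sum_i\max\{-w_i,0\}\le L\Big\}.
\]
Thus $L=0$ means long-only, $L=0.3$ is a 130/30 mandate, and $L=\infty$ is unrestricted.

Fix $\delta>0$. A pair $(p,q)\in K\times K$ is a \emph{$\delta$-step} if $|\log(q_i/p_i)|\le\delta$ for all $i$. A \emph{$\delta$-path} is a sequence in $K$ whose consecutive pairs are $\delta$-steps. Small $\delta$ corresponds to frequent rebalancing. A \emph{strategy with budget $L$} assigns a vector $\pi(t)\in\Pi_L$ to each finite $\delta$-path $(\mu(0),\ldots,\mu(t))$, in such a way that $V$ stays positive on all $\delta$-paths.

\begin{definition}[Volatility Cost]
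A strategy \emph{guarantees the rate} $\lambda$ if
\[
\liminf_{t\to\infty}\frac{\log V(t)}{\Gamma(t)}\ge\lambda
\]
on every $\delta$-path with $\Gamma(t)\to\infty$. Let $\Lambda_L^\delta(K)$ be the supremum of the rates guaranteed by strategies with budget $L$. The \emph{volatility cost} is $\tau_L^\delta(K)=1/\Lambda_L^\delta(K)$. We set
\[
\tau_L(K)=\lim_{\delta\downarrow0}\tau_L^\delta(K),\qquad \rho_L(K)=\frac{\tau_0(K)}{\tau_L(K)},
\]
and we call $\rho_L(K)$ the \emph{value of short selling}.
\end{definition}

The limit exists because $\tau_L^\delta$ is nondecreasing in $\delta$. If excess growth accumulates at the rate $\gamma$ per year, the best guaranteed logarithmic outperformance is $\gamma/\tau_L$ per year. The number $\rho_L$ is the factor by which the budget $L$ improves this guarantee.

\subsection{Geometric Motivation: The Entropy Portfolio}
Let $r\in\Dn$ and $c>\sup_{p\in K}\KL pr$. The function $\Phi(p)=c-\KL pr$ generates the portfolio
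\begin{equation}\label{eq:entropy}
\pi_i(p)=p_i\,\frac{c-\log(p_i/r_i)}{c-\KL pr}.
\end{equation}
This is the entropy-weighted portfolio of \cite{FK05}, with a shifted constant and a general reference point. Its cost is at most about $c$. Lowering $c$ improves the guarantee, but creates short positions in the stocks with $p_i>e^cr_i$.

\begin{definition}[Information Radius]\label{def:R}
A pair $(c,r)\in\mathbb R\times\Dn$ is \emph{$L$-feasible} if, for all $p\in K$,
\begin{equation}\label{eq:feasible}
\KL pr\le c,\qquad \sum_ip_i\Big(\log\frac{p_i}{r_i}-c\Big)^+\le L\big(c-\KL pr\big).
\end{equation}
The second condition is dropped when $L=\infty$. We write $R_L(K)$ for the infimum of $c$ over all $L$-feasible pairs.
\end{definition}

For $0<L<\infty$, the second condition bounds an expectile \cite{NP87} of the log-likelihood ratio. The two extreme radii are classical:
\[
R_\infty(K)=C(K):=\inf_{r\in\Dn}\sup_{p\in K}\KL pr,\qquad
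R_0(K)=S(K):=\log\sum_{i=1}^n\sup_{p\in K}p_i .
\]
The first is the minimax redundancy of $K$, which equals the \emph{Shannon capacity} of the channel whose output distributions are the points of $K$ \cite{K74,CT06}. The second is \emph{Shtarkov's minimax regret} \cite{S87}. Shtarkov sums are known in portfolio theory as the regret against the best constant-weighted portfolio \cite{OC98}. Their role here is different, since they are attached to the state space.

It is easy to show that $\tau_L\le R_L$. The main work is to show that no strategy does substantially better.

\subsection{Summary of the main results}
Let $j_0$ be the first positive zero of $J_0$, and put
\[
\kappa=j_0^2/4=1.4457\ldots
\]

\begin{enumerate}
\item \textbf{Long-Short Strategies.} The cost is governed by the capacity on every state space.

\begin{theorem}[Capacity Law]\label{thm:capacity}
For every $n\ge2$ and every state space $K\subset\Dn$,
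\begin{equation}\label{eq:capacity}
\max\Big\{C(K)-1,\ \frac{C(K)}{\kappa}\Big\}\le\tau_\infty(K)\le C(K).
\end{equation}
The infimum and supremum of $\tau_\infty(K)/C(K)$ over all $n$ and $K$ are $1/\kappa$ and $1$. Moreover, for $0<L<\infty$,
\[
\tau_\infty(K)\le\tau_L(K)\le\max\{1,\ (1+1/L)\,C(K)\}.
\]
\end{theorem}

\item \textbf{Short-Sale Constraints.} A ban on short selling replaces the capacity by the Shtarkov regret. Symmetric state spaces are those described by the ranked market weights.

\begin{theorem}[Cost under a Short-Sale Constraint]\label{thm:budget}
Let $K\subset\Dn$ be a state space.
\begin{enumerate}
\item[(i)] If $K$ is symmetric, then $\big(1-\frac1{\log n}\big)S(K)\le\tau_0(K)\le S(K)$.
\item[(ii)] If $K=\{p\in\Dn: p_i<m_i\text{ for all }i\}$, where $0<m_i\le1$ and $\sum_im_i>1$, then $S(K)-1\le\tau_0(K)\le S(K)$.
\item[(iii)] If $K$ is symmetric, then for every $L\in[0,\infty]$,
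\[
\max\Big\{R_L(K)-C(K),\ \frac{R_L(K)}{1+\kappa}\Big\}\le\tau_L(K)\le R_L(K).
\]
\end{enumerate}
\end{theorem}

In particular, along any sequence of symmetric state spaces with $C(K)\to\infty$,
\[
\rho_\infty(K)\sim\frac{S(K)}{C(K)}.
\]

\begin{remark}
The limit $\delta\downarrow0$ serves to give clean constants. For each fixed $\delta$ we have $\tau_L\le\tau_L^\delta\le e^\delta(R_L+\delta)$; see Proposition~\ref{prop:entropy}.
\end{remark}

\item \textbf{Optimality of Functional Generation.} Memory does not improve the optimal rate, and the worst case can be taken to be stationary. A \emph{Markov market} is an irreducible Markov chain on a finite subset of $K$, with at least two states, whose transitions are $\delta$-steps.

\begin{theorem}[Minimax Theorem]\label{thm:minimax}
Let $K$ be an interior state space, $L\in[0,\infty]$ and $\delta>0$.
\begin{enumerate}
\item[(i)] If $0<\lambda<\Lambda_L^\delta(K)$, there are a constant $M$ and a bankruptcy-proof portfolio $\pi:K\to\Pi_L$, generated by a concave function, such that $\log V(t)\ge\lambda\Gamma(t)-M$ for all $t$ and all $\delta$-paths.
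\item[(ii)] If $\lambda>\Lambda_L^\delta(K)$, there is a Markov market in which every strategy with budget $L$ satisfies $\limsup_{t\to\infty}\log V(t)/\Gamma(t)<\lambda$ almost surely.
\end{enumerate}
\end{theorem}

We deduce that on an interior state space every positive budget strictly improves the optimal rate (Proposition~\ref{prop:strict}).

\item \textbf{Phase Transition at Zipf's Law.} Empirical capital distributions are approximately Pareto \cite{F02,P19}. For $\alpha>0$, let $\zeta_k=k^{-\alpha}/\sum_{j\le n}j^{-\alpha}$. Let $P_{n,\alpha}$ be the interior of the convex hull of the permutations of $\zeta$. It consists of the markets that are less concentrated than $\zeta$.

\begin{theorem}[Phase Transition]\label{thm:zipf}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $0<\alpha<1$, then $\tau_0(P_{n,\alpha})\sim\alpha\log n$. For every fixed $L\in(0,\infty]$, the cost $\tau_L(P_{n,\alpha})$ stays bounded above and away from zero. Hence $\rho_L(P_{n,\alpha})$ is of order $\log n$.
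\item[(ii)] If $\alpha=1$, then $\rho_\infty(P_{n,\alpha})\to2$. If $\alpha=1+\theta/\log n$ with $\theta\neq0$ fixed, then
\[
\rho_\infty(P_{n,\alpha})\to\Big(\frac1{1-e^{-\theta}}-\frac1\theta\Big)^{-1}.
\]
\item[(iii)] If $\alpha>1$ is fixed, then $\rho_\infty(P_{n,\alpha})\to1$.
\end{enumerate}
\end{theorem}

\item \textbf{Application: Calibration of the Shrunken Entropy Portfolio.} Xu and Cui \cite{XC26} work on the shrunken simplex $K_\varepsilon=\varepsilon\Dn+(1-\varepsilon)\bar e$. Their \emph{shrunken entropy portfolio} (SEP) with scaling parameter $b\in(\varepsilon,1]$ is generated by
\[
\Phi(p)=\mathcal H\Big(\frac{p-(1-b)\bar e}{b}\Big),\qquad \mathcal H(y)=-\sum_iy_i\log y_i .
\]
With the right parameter, it is asymptotically optimal among all strategies.

\begin{theorem}[Optimal Scaling]\label{thm:sep}
Fix $\varepsilon\in(0,1)$ and $L\in[0,\infty]$. Let $b_L=\varepsilon(1+L)/(\varepsilon+L)$, with $b_\infty=\varepsilon$. As $n\to\infty$,
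\[
\tau_L(K_\varepsilon)\sim b_L\log n,\qquad \rho_L(K_\varepsilon)\to1/b_L .
\]
For each $b\in(b_L,1]$ and all large $n$, the SEP with parameter $b$ respects the budget $L$ on $K_\varepsilon$. It guarantees any given rate below $1/(b\log n)$ when $\delta$ is small enough.
\end{theorem}
\end{enumerate}

The lower bounds are proved in two steps. A duality argument first reduces arbitrary strategies to concave generating functions. It combines the supermartingale property of log-optimal portfolios \cite{AC88} with the cyclical construction of Rockafellar \cite{R70}, in the multiplicative form of \cite{PW16,XC26}. We then study the generating function along segments. Comparison along rays from a maximizer was used by Pal \cite[Lemma~4]{P19} for a Euclidean Hessian bound, and related one-dimensional arguments appear in \cite{W15,PRS20}. For excess growth the weight along a ray depends on the ray, and we need inequalities that are uniform over all such weights. The short-sale budget enters as a boundary condition and through a rearrangement argument.

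\section{Generating Pairs}\label{sec:pairs}
Fix a state space $K$, a budget $L$ and a step size $\delta$. For $p,q\in\Dn$, put $x(s)=p+s(q-p)$ and $g(s)=\sum_i(q_i-p_i)^2/x_i(s)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\KL qp=\int_0^1(1-s)g(s)\,ds,\qquad \KL pq=\int_0^1s\,g(s)\,ds .
\end{equation}
If $(p,q)$ is a $\delta$-step, then $g(1-s)\ge e^{-\delta}g(s)$, and therefore
\begin{equation}\label{eq:step}
e^{-\delta}\KL pq\le\KL qp\le\delta .
\end{equation}

\subsection{Definition and Concavity}

\begin{definition}[Generating Pair]
Let $\lambda>0$. Maps $\Phi:K\to(0,\infty)$ and $\pi:K\to\Pi_L$ form a \emph{$\lambda$-pair} if
\begin{equation}\label{eq:pair}
\Phi(q)\,e^{\lambda\KL pq}\le\Phi(p)\ip{\pi(p)}{\frac qp}\qquad\text{for all $\delta$-steps }(p,q).
\end{equation}
\end{definition}

In the language of \cite{PW16}, the logarithmic divergence of the pair is at least $\lambda$ times the excess growth of the market. No regularity is assumed.

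\begin{lemma}[Basic Properties]\label{lem:basic}
If $(\Phi,\pi)$ is a $\lambda$-pair, then $\Phi$ is concave and generates $\pi$, that is,
\begin{equation}\label{eq:generated}
\Phi(q)\le\Phi(p)\ip{\pi(p)}{q/p}\qquad\text{for all }p,q\in K.
\end{equation}
In particular, $\pi$ is bankruptcy-proof. On every $\delta$-path,
\begin{equation}\label{eq:master}
\log V(t)\ge\log\frac{\Phi(\mu(t))}{\Phi(\mu(0))}+\lambda\Gamma(t).
\end{equation}
Hence $\pi$ guarantees the rate $\lambda$ if $\inf_K\Phi>0$.
\end{lemma}

\begin{proof}
Each point of $K$ lies in an open ball in which any two points form a $\delta$-step. On this ball, $\Phi$ is the minimum of the affine functions $q\mapsto\Phi(p)\ip{\pi(p)}{q/p}$, with $p$ ranging over the ball. Thus $\Phi$ is locally concave, and hence concave on the convex set $K$. An affine function that supports a concave function locally supports it globally, which gives \eqref{eq:generated}. Multiplying \eqref{eq:pair} along a path gives \eqref{eq:master}.
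\end{proof}

\subsection{Two Constructions}

\begin{prop}[Cost of the Entropy Portfolio]\label{prop:entropy}
We have $\tau_L^\delta(K)\le e^\delta(R_L(K)+\delta)$. In particular, $\tau_L(K)\le R_L(K)\le\log n$ and $\Lambda_L^\delta(K)>0$.
\end{prop}

\begin{proof}
The pair $(\log n,\bar e)$ is feasible, and feasibility is preserved when $c$ increases. So for $c>R_L(K)$ there is $r$ such that $(c,r)$ is feasible and $\Phi=c-\KL{\cdot}{r}$ is bounded away from zero on $K$. The second condition in \eqref{eq:feasible} says that the portfolio \eqref{eq:entropy} takes values in $\Pi_L$. Direct computation gives
\[
\Phi(p)\ip{\pi(p)}{q/p}=\Phi(q)+\KL qp .
\]
We have $\Phi\le c$ and $\log(1+u)\ge u/(1+u)$. For a $\delta$-step, \eqref{eq:step} therefore yields
\[
\log\Big(1+\frac{\KL qp}{\Phi(q)}\Big)\ge\frac{\KL qp}{c+\delta}\ge\frac{\KL pq}{e^\delta(c+\delta)} .
\]
Apply Lemma~\ref{lem:basic} and let $c\downarrow R_L(K)$.
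\end{proof}

\begin{prop}[Smooth Generating Functions]\label{prop:smooth}
Let $K$ be interior, and let $\Phi$ be positive and $C^2$ near $\overline K$. Suppose that, for some $\lambda>0$,
\[
\nabla^2\Phi(p)(v,v)\le-\lambda\,\Phi(p)\sum_i\frac{v_i^2}{p_i}\qquad\text{whenever }p\in K\text{ and }\sum_iv_i=0.
\]
Then the portfolio $\pi_i(p)=p_i(1+\ip{\nabla\log\Phi(p)}{e_i-p})$ guarantees any given rate below $\lambda$ when $\delta$ is small enough. If it takes values in $\Pi_L$, then $\tau_L(K)\le1/\lambda$.
\end{prop}

\begin{proof}
By Taylor's formula and \eqref{eq:taylor},
\[
\Phi(p)\ip{\pi(p)}{q/p}-\Phi(q)\ge\lambda\,\KL qp\min_{[p,q]}\Phi .
\]
As $\delta\downarrow0$, we have $\min_{[p,q]}\Phi/\Phi(q)\to1$ uniformly over $\delta$-steps. Together with \eqref{eq:step}, this shows that \eqref{eq:pair} holds with $\lambda-o(1)$ in place of $\lambda$. Lemma~\ref{lem:basic} applies.
\end{proof}

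\section{Optimality of Functional Generation}\label{sec:minimax}
We now show that every guaranteed rate comes from a generating pair.

\subsection{Growth in Markov Markets}
For $p\in K$, let
\[
B_p=\{w\in\Pi_L:\ \ip{w}{q/p}\ge0\text{ for all $\delta$-steps }(p,q)\}.
\]
This set is closed and convex. It contains $p$, and it contains every position that a strategy can take in the state $p$. It is also bounded. Indeed, the affine function $q\mapsto\ip w{q/p}$ on $H$ equals $1$ at $p$ and is non-negative on a fixed ball around $p$, so its values $w_i/p_i$ at the vertices are bounded.

For a non-negative measure $\nu$ supported on finitely many $\delta$-steps, define
\[
\gamma(\nu)=\sum_{p,q}\nu(p,q)\KL pq,\qquad
G(\nu)=\sum_p\max_{w\in B_p}\sum_q\nu(p,q)\log\ip w{q/p},
\]
where the sums run over the support of $\nu$. We identify a Markov market with the stationary law $\nu$ of one transition, and we set
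\[
\Lambda^*=\inf\{G(\nu)/\gamma(\nu):\ \nu\text{ is a Markov market}\}<\infty .
\]

\begin{lemma}[Log-Optimal Bound, cf.\ \cite{AC88}]\label{lem:kelly}
In a Markov market $\nu$, every strategy with budget $L$ satisfies $\limsup_{t\to\infty}\log V(t)/\Gamma(t)\le G(\nu)/\gamma(\nu)$ almost surely. Consequently, $\Lambda_L^\delta(K)\le\Lambda^*$.
\end{lemma}

\begin{proof}
Let $w^*(p)$ attain the maximum in $G(\nu)$, and let $V^*$ be its relative wealth. Comparison with $w=p$ shows that $\ip{w^*(p)}{q/p}>0$ on the support of $\nu$. The first-order condition is
\[
\sum_q\nu(p,q)\frac{\ip w{q/p}}{\ip{w^*(p)}{q/p}}\le\sum_q\nu(p,q),\qquad w\in B_p .
\]
Hence $V/V^*$ is a non-negative supermartingale, and it is almost surely bounded. By the ergodic theorem, $t^{-1}\log V^*(t)\to G(\nu)$ and $t^{-1}\Gamma(t)\to\gamma(\nu)>0$.
\end{proof}

\subsection{Duality}

\begin{prop}[Existence of an Optimal Pair]\label{prop:duality}
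There is a $\Lambda^*$-pair on $K$.
\end{prop}

\begin{proof}
Write $\lambda=\Lambda^*$. The set $\mathcal P=\prod_{p\in K}B_p$ is convex, and compact in the product topology. For a closed $\delta$-path $z$ with $|z|$ steps, define
\[
F_z(\pi)=\sum_{(p,q)\text{ step of }z}\big(\log\ip{\pi(p)}{q/p}-\lambda\KL pq\big)\in[-\infty,\infty).
\]
This function is concave and upper semicontinuous on $\mathcal P$.

\emph{Step 1: Some $\pi\in\mathcal P$ satisfies $F_z(\pi)\ge0$ for all $z$.}
Suppose not. By compactness, there are $z_1,\ldots,z_k$ and $\eta>0$ such that $\min_jF_{z_j}<-\eta$ on $\mathcal P$. The set
\[
U=\{u\in\mathbb R^k:\ \text{for some }\pi\in\mathcal P,\ u_j\le F_{z_j}(\pi)\text{ for all }j\}
\]
is convex and disjoint from $[-\eta,\infty)^k$. It is nonempty because $\mathcal P$ contains the market portfolio. Separation gives a probability vector $a$ with $\ip au\le-\eta$ on $U$.

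Let $\pi\in\mathcal P$ and $\theta\in(0,1)$. At the portfolio $p\mapsto\theta\pi(p)+(1-\theta)p$, each $F_{z_j}$ is finite and at least $F_{z_j}(\pi)+|z_j|\log\theta$. Letting $\theta\uparrow1$ gives $\sum_{j:a_j>0}a_jF_{z_j}(\pi)\le-\eta$. Let $\nu_j$ count the steps of $z_j$, and put $\nu=\sum_ja_j\nu_j$. Maximizing over $\pi$, we obtain
\[
G(\nu)-\lambda\gamma(\nu)\le-\eta .
\]

On the other hand, $\nu$ has equal marginals, and every edge of its support lies on a cycle in that support. So the normalized restriction of $\nu$ to a connected component is either a Markov market or a loop at a single state. For a loop, $G=\gamma=0$. Both $G$ and $\gamma$ are positively homogeneous and additive over components. Hence $G(\nu)\ge\lambda\gamma(\nu)$, a contradiction.

\emph{Step 2: Construction of $\Phi$.}
Take $\pi$ from Step 1. Give each $\delta$-step $(p,q)$ the weight $\ip{\pi(p)}{q/p}e^{-\lambda\KL pq}$, and give each finite path the product of the weights of its steps. Closed paths have weight at least $1$. Every step belongs to a closed path of length two, so all weights are positive.

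Any two points of $K$ are joined by a $\delta$-path. Fix $p_0\in K$, and let $\Phi(p)$ be the infimum of the weights of the $\delta$-paths from $p_0$ to $p$. If a fixed path from $p$ back to $p_0$ has weight $u$, then $\Phi(p)\ge1/u>0$. Appending the step $(p,q)$ to paths ending at $p$ gives \eqref{eq:pair}.
\end{proof}

A $\lambda$-pair is also a pair for every smaller positive rate. Lemma~\ref{lem:kelly} therefore gives the following statement, which is the starting point of all our lower bounds.

\begin{coro}[Reduction to Generating Pairs]\label{cor:reduction}
On every state space there is a $\lambda$-pair with $1/\lambda=\tau_L^\delta(K)$.
\end{coro}

\subsubsection*{Proof of the Minimax Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $(\Phi,\pi)$ be a $\Lambda^*$-pair. The function $\Phi$ may tend to zero at $\partial K$, so we move its zero boundary outward. Fix $r\in K$ and $\theta\in(0,1)$, and write $p^\theta=\theta p+(1-\theta)r$. Define
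\[
\tilde\Phi(p)=\Phi(p^\theta),\qquad
\tilde\pi_i(p)=\frac{\theta p_i}{p_i^\theta}\,\pi_i(p^\theta)+(1-\theta)\ip{\pi(p^\theta)}{\frac r{p^\theta}}p_i .
\]
The points $p^\theta$ lie in a compact subset of $K$, so $\tilde\Phi$ is bounded above and away from zero. We have
\[
\ip{\tilde\pi(p)}{q/p}=\ip{\pi(p^\theta)}{q^\theta/p^\theta},
\]
and taking $q=p$ shows that $\tilde\pi(p)\in H$. The second term in $\tilde\pi_i$ is positive by bankruptcy-proofness, and $\theta p_i\le p_i^\theta$. Thus $\tilde\pi(p)\in\Pi_L$.

Let $d=\inf_{p\in K}\min_ip_i>0$. If $(p,q)$ is a $\delta$-step, then so is $(p^\theta,q^\theta)$, and \eqref{eq:taylor} gives
\[
\KL{p^\theta}{q^\theta}\ge c_\theta\KL pq,\qquad c_\theta=\frac{\theta^2}{\theta+(1-\theta)/d}.
\]
So $(\tilde\Phi,\tilde\pi)$ is a $c_\theta\Lambda^*$-pair, and $c_\theta\to1$ as $\theta\uparrow1$. By Lemma~\ref{lem:basic}, the conclusion of (i) holds for every $\lambda\in(0,\Lambda^*)$. Lemma~\ref{lem:kelly} now gives $\Lambda_L^\delta(K)=\Lambda^*$, as well as (ii).
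\end{proof}

\begin{prop}[Strict Gain from Short Selling]\label{prop:strict}
If $K$ is interior and $L>0$, then $\tau_L(K)<\tau_0(K)$.
\end{prop}

\begin{proof}
We may assume $L<\infty$. Let $d$ be as above, and let $(\Phi,\pi)$ be a long-only $\lambda$-pair with $1/\lambda=\tau_0^\delta$. By \eqref{eq:generated}, $\Phi(q)\le\Phi(p)/d$ for all $p,q\in K$. We may therefore normalize so that $d\le\Phi\le1$. Put
\[
a=\frac{dL}{1+L},\qquad\tilde\Phi=\Phi-a,\qquad\tilde\pi(p)=\frac{\Phi(p)\pi(p)-ap}{\Phi(p)-a}.
\]
The total short position of $\tilde\pi$ is at most $a/(d-a)=L$. For a $\delta$-step,
\[
\tilde\Phi(p)\ip{\tilde\pi(p)}{q/p}\ge\tilde\Phi(q)+\lambda\Phi(q)\KL pq\ge\tilde\Phi(q)\Big(1+\frac{\lambda\KL pq}{1-a}\Big).
\]
As in Proposition~\ref{prop:entropy}, this gives $\tau_L^\delta\le(1-a)\tau_0^\delta+\delta$. Hence $\tau_L\le(1-a)\tau_0$. Finally, $\tau_0\ge\tau_\infty>0$ by Theorem~\ref{thm:capacity}, whose proof does not use this proposition.
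\end{proof}

\section{The Geometry of the Capacity Law}\label{sec:capacity}

\subsection{Generating Pairs along Segments}

\begin{lemma}[Segment Inequality]\label{lem:segment}
Let $(\Phi,\pi)$ be a $\lambda$-pair. Let $x(s)$, $s\in[s_0,s_1]$, be a segment in $K$ with constant velocity $v$. Put $f(s)=\Phi(x(s))$ and $g(s)=\sum_iv_i^2/x_i(s)$. Then
\begin{equation}\label{eq:ode}
f''\le-\lambda gf
\end{equation}
in the sense of distributions, and
\begin{equation}\label{eq:slope}
\frac{f'_-(s_1)}{f(s_1)}\ge\ip{\pi(x(s_1))}{\frac v{x(s_1)}}.
\end{equation}
Moreover, for every $\psi\in C^1[s_0,s_1]$,
\begin{equation}\label{eq:rayleigh}
\lambda\int_{s_0}^{s_1}g\psi^2\le\int_{s_0}^{s_1}(\psi')^2+\psi(s_0)^2\frac{f'_+(s_0)}{f(s_0)}-\psi(s_1)^2\frac{f'_-(s_1)}{f(s_1)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $K$ is open, $f$ is positive and concave on a slightly larger interval. For small $h$, add the inequalities \eqref{eq:pair} for $p=x(s)$ and $q=x(s\pm h)$. This gives
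\[
f(s+h)e^{\lambda\KL{x(s)}{x(s+h)}}+f(s-h)e^{\lambda\KL{x(s)}{x(s-h)}}\le2f(s).
\]
Both divergences equal $\frac12g(s)h^2+o(h^2)$, uniformly in $s$. Thus the second difference quotient of $f$ is at most $-\lambda gf+o(1)$, uniformly on $[s_0,s_1]$. This proves \eqref{eq:ode}. Inequality \eqref{eq:slope} follows from \eqref{eq:generated} with $p=x(s_1)$.

The function $w=f'/f$ has bounded variation, and $w'\le-\lambda g-w^2$ as measures. Hence
\[
(\psi^2w)'\le2\psi\psi'w-\psi^2w^2-\lambda g\psi^2\le(\psi')^2-\lambda g\psi^2 .
\]
Integration over $(s_0,s_1)$ gives \eqref{eq:rayleigh}.
\end{proof}

\subsection{A Test Function for All Rays}
A single test function gives the sharp constant for all the weights $g$ that can occur. Define
\[
Y(s)=\sum_{k\ge0}\frac{(-\kappa)^ks^{k+1}}{k!\,(k+1)!}.
\]
Then
\begin{equation}\label{eq:bessel}
Y(0)=0,\qquad Y'(s)=J_0(j_0\sqrt s),\qquad sY''(s)=-\kappa Y(s).
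\end{equation}
So $Y$ is increasing and concave on $[0,1]$, and $Y'(1)=0$.

\begin{lemma}[Bessel Inequality]\label{lem:bessel}
If $k\in C^1[0,1]$ is nondecreasing, then
\[
\kappa\int_0^1k(s)\frac{Y(s)^2}{s}\,ds\ge\int_0^1Y'(s)^2\,ds\int_0^1k(s)\,ds .
\]
\end{lemma}

\begin{proof}
Let $N(s)=\int_0^sY(u)^2\,du/u$. Integration by parts and \eqref{eq:bessel} give $\int_0^1(Y')^2=\kappa N(1)$. We also have
\[
\kappa N=\kappa Y^2-Y'\,(Y-sY'),
\]
because both sides vanish at $0$ and have derivative $\kappa Y^2/s$. Since $Y'\ge0$ and $Y\ge sY'$, it follows that $N\le Y^2=sN'$. Thus $N(s)/s$ is nondecreasing, and $N(s)\le sN(1)$. Therefore
\[
\int_0^1kN'-N(1)\int_0^1k=\int_0^1k'(s)\big(sN(1)-N(s)\big)\,ds\ge0 .\qedhere
\]
\end{proof}

\begin{prop}[Divergence along a Descending Segment]\label{prop:ray}
Let $(\Phi,\pi)$ be a $\lambda$-pair, and let $r,p\in K$ satisfy $\Phi\le\Phi(r)$ on $[r,p]$. Then
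\[
\KL pr\le\min\{1+1/\lambda,\ \kappa/\lambda\}.
\]
\end{prop}

\begin{proof}
Let $v=p-r$ and $x(s)=r+sv$ for $s\in[0,1]$. Then $f'_+(0)\le0$. By \eqref{eq:rayleigh},
\begin{equation}\label{eq:ND}
\lambda\int_0^1g\psi^2\le\int_0^1(\psi')^2\qquad\text{whenever }\psi(1)=0 .
\end{equation}
Recall from \eqref{eq:taylor} that $\KL pr=\int_0^1(1-s)g(s)\,ds$.

First take $\psi(s)=1-s$. This gives $\KL pr\le1/\lambda+\int_0^1s(1-s)g(s)\,ds$. We have $x_i(s)\ge sv_i$ if $v_i>0$, and $x_i(s)\ge(1-s)|v_i|$ if $v_i<0$. Hence the last integral is at most $\frac12\sum_i|v_i|\le1$.

Next take $\psi(s)=Y(1-s)$. The function
\[
k(s)=s\,g(1-s)=\sum_i\frac{s\,v_i^2}{sr_i+(1-s)p_i}
\]
is nondecreasing, and $\int_0^1k=\KL pr$. Lemma~\ref{lem:bessel} gives $\kappa\int_0^1g\psi^2\ge\KL pr\int_0^1(\psi')^2$. Combining this with \eqref{eq:ND} yields $\lambda\KL pr\le\kappa$.
\end{proof}

To show sharpness, and in the later sections, we need to compute the radii of symmetric sets.

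\begin{lemma}[Symmetric Radii]\label{lem:center}
If $K$ is symmetric, one may restrict to $r=\bar e$ in Definition~\ref{def:R}. In particular, $C(K)=\sup_{p\in K}\KL p{\bar e}$. If, in addition, $\overline K$ is the convex hull of the permutations of a point $\zeta$, it suffices to check \eqref{eq:feasible} at $p=\zeta$.
\end{lemma}

\begin{proof}
For fixed $c$ and finite $L$, the functions $\KL pr$ and $\sum_ip_i(\log(p_i/r_i)-c)^++L\KL pr$ are convex in $r$. So the set of feasible $r$ is convex and symmetric, and it contains $\bar e$ if it is nonempty. For $r=\bar e$, the same functions are convex, continuous and symmetric in $p$, which gives the last assertion. When $L=\infty$, only the first function is needed.
\end{proof}

\subsubsection*{Proof of the Capacity Law}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
\emph{Step 1: Lower bound.}
Take a $\lambda$-pair with $1/\lambda=\tau_\infty^\delta(K)$. Write $K$ as an increasing union of nonempty compact convex sets $Q_j$, and let $r^j$ maximize $\Phi$ on $Q_j$. By Proposition~\ref{prop:ray},
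\[
\KL p{r^j}\le\min\{1+1/\lambda,\ \kappa/\lambda\},\qquad p\in Q_j .
\]
A subsequence of $(r^j)$ converges to a point $r$ of the closed simplex. By lower semicontinuity, $\KL pr$ obeys the same bound for all $p\in K$. Since the bound is finite, $r\in\Dn$. Hence $C(K)\le\min\{1+\tau_\infty^\delta,\ \kappa\tau_\infty^\delta\}$, and we let $\delta\downarrow0$.

\emph{Step 2: Upper bounds.}
Proposition~\ref{prop:entropy} gives $\tau_\infty\le C(K)$. Now let $0<L<\infty$ and $C'>C(K)$. Choose $r$ with $\KL pr\le C'$ on $K$, and put $c=\max\{1,(1+1/L)C'\}$. The number $p_i\log(p_i/r_i)-p_i+r_i$ is non-negative and is at least $p_i(\log(p_i/r_i)-c)$. Summing over $i$,
\[
\sum_ip_i\Big(\log\frac{p_i}{r_i}-c\Big)^+\le\KL pr\le C'\le L\big(c-\KL pr\big).
\]
Thus $\tau_L\le R_L\le c$, and we let $C'\downarrow C(K)$. The inequality $\tau_\infty\le\tau_L$ holds by definition.

\emph{Step 3: Sharpness.}
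By \eqref{eq:capacity}, $\tau_\infty/C\to1$ whenever $C\to\infty$. An example is $K=\{p\in\Dn:\max_ip_i<1/2\}$, for which $C(K)=\log(n/2)$.

For the other constant, fix $\theta\in(0,1)$. Put $s_i=(n-\theta)p_i$, and let
\[
K=\{p\in H:\ s_i<1\text{ for all }i\}.
\]
On $K$, the numbers $1-s_i$ are positive and sum to $\theta$. So $K$ is an interior state space. Define
\[
\Phi(p)=Y(1)-\sum_{i=1}^n\big(Y(1)-Y(s_i)\big).
\]
The function $u\mapsto Y(1)-Y(1-u)$ is convex and non-negative on $[0,1]$, and it vanishes at $0$. It is therefore superadditive, and
\[
0<Y(1-\theta)\le\Phi(p)\le Y(s_i)\qquad\text{for all $i$ and all }p\in\overline K .
\]
The Hessian of $\Phi$ is diagonal. By \eqref{eq:bessel}, its entries are
\[
(n-\theta)^2Y''(s_i)=-\kappa(n-\theta)\frac{Y(s_i)}{p_i}\le-\kappa(n-\theta)\frac{\Phi(p)}{p_i}.
\]
Proposition~\ref{prop:smooth} gives $\tau_\infty(K)\le1/(\kappa(n-\theta))$.

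The vertices of $\overline K$ are the permutations of $(1-\theta,1,\ldots,1)/(n-\theta)$. By Lemma~\ref{lem:center},
\[
(n-\theta)\,C(K)=(n-\theta)\log\frac n{n-\theta}+(1-\theta)\log(1-\theta).
\]
This tends to $1$ as $n\to\infty$ and then $\theta\uparrow1$. Hence the infimum of $\tau_\infty/C$ is $1/\kappa$.
\end{proof}

\section{The Geometry of Short-Sale Constraints}\label{sec:budget}
So far we have used only the positivity of $\Phi$. A short-sale budget also limits its slope. We exploit this along two kinds of segments: those pointing toward a vertex, and those that exchange weight between two stocks.

\subsection{Segments toward a Vertex}

\begin{lemma}[The Budget as a Boundary Condition]\label{lem:vertex}
Let $(\Phi,\pi)$ be a $\lambda$-pair with budget $L$. Consider a segment in $K$ directed toward $e_i$, parametrized by its $i$th coordinate $s\in[a,m]$. Suppose that $f'_+(a)\le\eta f(a)$ for some $\eta\ge0$. Put $b=m(1+L)/(m+L)$, with $b=m$ if $L=\infty$. Then
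\begin{equation}\label{eq:vertex}
\lambda\int_a^m\frac{(b-s)^2}{s(1-s)}\,ds\le b-a+\eta .
\end{equation}
For $L=0$, this reads
\begin{equation}\label{eq:vertex0}
\lambda\Big(\log\frac ma-(m-a)\Big)\le1-a+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Along the segment, $v_i=1$ and $v_j/x_j(s)=-1/(1-s)$ for $j\ne i$. Hence $g(s)=1/(s(1-s))$. If $L<\infty$, then \eqref{eq:slope} and $\pi_i\ge-L$ give
\[
\frac{f'_-(m)}{f(m)}\ge\frac{\pi_i(x(m))-m}{m(1-m)}\ge-\frac{L+m}{m(1-m)}=-\frac1{b-m}.
\]
Take $\psi(s)=b-s$ in \eqref{eq:rayleigh}. Since $m\le b\le1$, the right side is at most $(m-a)+\eta+(b-m)$. If $L=\infty$, then $\psi(m)=0$ and the same bound holds.
\end{proof}

\subsection{Exchanging Two Stocks}

\begin{lemma}[Symmetrization]\label{lem:sym}
If $K$ is symmetric and admits a $\lambda$-pair with budget $L$, then it admits one in which $\Phi$ is symmetric. Such a function $\Phi$ is maximal at $\bar e$.
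\end{lemma}

\begin{proof}
With $\sigma$ ranging over the coordinate permutations, put
\[
\bar\Phi(p)=\sum_\sigma\Phi(\sigma p),\qquad
\bar\pi(p)=\sum_\sigma\frac{\Phi(\sigma p)}{\bar\Phi(p)}\,\sigma^{-1}\pi(\sigma p).
\]
Then $\bar\pi(p)\in\Pi_L$, because $\Pi_L$ is convex and symmetric. Summing \eqref{eq:pair} over the steps $(\sigma p,\sigma q)$ shows that $(\bar\Phi,\bar\pi)$ is a $\lambda$-pair. A symmetric concave function is maximal at the barycenter.
\end{proof}

The next proposition shows that a symmetric pair must sell short at least as much as an entropy portfolio with the same local rate.

\begin{prop}[Forced Short Positions]\label{prop:forced}
Let $K$ be symmetric, and let $(\Phi,\pi)$ be a $\lambda$-pair with $\Phi$ symmetric. For $p\in K$, put $c=\KL p{\bar e}+1/\lambda$. Then
\[
\sum_i\max\{-\pi_i(p),0\}\ge\lambda\sum_ip_i\big(\log(np_i)-c\big)^+ .
\]
\end{prop}

\begin{proof}
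Suppose that $p_i>p_j$. Let $r$ be obtained from $p$ by replacing these two coordinates with their average. Put $x(s)=r+s(e_i-e_j)$ and $s_1=(p_i-p_j)/2$, so that $x(s_1)=p$. The function $f=\Phi\circ x$ is even and concave, hence nonincreasing on $[0,s_1]$. By \eqref{eq:slope} and \eqref{eq:ode},
\[
\frac{\pi_i(p)}{p_i}-\frac{\pi_j(p)}{p_j}\le\frac{f'_-(s_1)}{f(s_1)}
\le-\lambda\int_0^{s_1}\Big(\frac1{r_i+s}+\frac1{r_j-s}\Big)ds=-\lambda\log\frac{p_i}{p_j}.
\]
Thus the numbers $\xi_i=\pi_i(p)/p_i+\lambda\log(np_i)$ satisfy $\xi_i\le\xi_j$ whenever $p_i>p_j$. Their mean is $\sum_ip_i\xi_i=\lambda c$.

Let $A=\{i:\log(np_i)>c\}$. Each $\xi_i$ with $i\in A$ is at most each $\xi_j$ with $j\notin A$. Hence $\sum_{i\in A}p_i\xi_i\le\lambda c\sum_{i\in A}p_i$, which is the same as
\[
\sum_{i\in A}\pi_i(p)\le-\lambda\sum_{i\in A}p_i\big(\log(np_i)-c\big).\qedhere
\]
\end{proof}

\subsubsection*{Proof of the Cost Bounds under a Short-Sale Constraint}

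\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The upper bounds follow from Proposition~\ref{prop:entropy}. For the lower bounds, fix $\delta$ and take a $\lambda$-pair with $1/\lambda=\tau_L^\delta(K)$, where $L=0$ in (i) and (ii). In (i) and (iii) we take $\Phi$ symmetric. It suffices to prove the bounds for $1/\lambda$. Write $S=S(K)$.

(i) Let $m^*=\sup_{p\in K}p_1$, so that $S=\log(nm^*)$. Averaging points of $K$ over the permutations that fix the first coordinate shows that $K$ contains the segment from $\bar e$ toward $e_1$, up to any first coordinate $m\in(1/n,m^*)$. Apply \eqref{eq:vertex0} with $a=1/n$ and $\eta=0$, and let $m\uparrow m^*$. This gives
\[
1/\lambda\ge S-(m^*-1/n).
\]
Since $0<S\le\log n$, convexity of the exponential gives $m^*-1/n=(e^S-1)/n\le S/\log n$.

(ii) Here $e^S=\sum_jm_j$. By \eqref{eq:generated}, $\Phi$ is bounded above. Fix $h\in(0,e^S-1)$ and $\eta_0>0$, and choose $r\in K$ with $\Phi(r)\ge(1-\eta_0)\sup_K\Phi$. Some index $i$ satisfies $r_i\le m_ie^{-S}$.

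Moving from $r$ toward $e_i$ decreases the other coordinates, so the segment stays in $K$ as long as its $i$th coordinate is below $m_i$. Put $a=(1+h)m_ie^{-S}\in(r_i,m_i)$. By concavity,
\[
\frac{f'_+(a)}{f(a)}\le\frac{1-\Phi(r)/f(a)}{a-r_i}\le\frac{\eta_0\,e^S}{h\min_jm_j}=:\eta .
\]
Letting $m\uparrow m_i$ in \eqref{eq:vertex0} gives $\lambda(S-\log(1+h)-1)\le1+\eta$. Now let $\eta_0\downarrow0$, and then $h\downarrow0$.

(iii) The case $L=\infty$ follows from Theorem~\ref{thm:capacity}, so let $L<\infty$. By Proposition~\ref{prop:forced}, for each $p\in K$ and $c=\KL p{\bar e}+1/\lambda$,
\[
\sum_ip_i\big(\log(np_i)-c\big)^+\le L/\lambda=L\big(c-\KL p{\bar e}\big).
\]
The inequality between the outer terms persists when $c$ increases. By Lemma~\ref{lem:center}, the pair $(C(K)+1/\lambda,\bar e)$ is therefore $L$-feasible. Theorem~\ref{thm:capacity} gives $C(K)\le\kappa\tau_\infty\le\kappa/\lambda$. Hence
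\[
R_L(K)\le C(K)+1/\lambda\le(1+\kappa)/\lambda .\qedhere
\]
\end{proof}

\section{The Value of Short Selling in Large Markets}\label{sec:examples}

\subsection{Example 1: Classical Diversity}
Let $K=\{p\in\Dn:\max_ip_i<1/k\}$ for an integer $2\le k<n$. This is a diversity condition in the sense of Fernholz \cite{F02}. The closure of $K$ contains the uniform distribution on $k$ stocks, so
\[
C(K)=S(K)=\log(n/k).
\]
Hence $\log(n/k)-1\le\tau_\infty\le\tau_0\le\log(n/k)$, and $\rho_\infty(K)\to1$ as $n/k\to\infty$. In this regime, a bound on the largest weight alone gives short selling almost no value. The next two examples also constrain the rest of the capital distribution.

\subsection{Example 2: Pareto Capital Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:zipf}]
Put $\ell_k=\log(n\zeta_k)$. We have $S=\ell_1$, and Lemma~\ref{lem:center} gives $C=\sum_k\zeta_k\ell_k$. For $0<L<\infty$, the radius $R_L$ is the zero of the strictly decreasing function
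\begin{equation}\label{eq:root}
c\longmapsto\sum_k\zeta_k(\ell_k-c)^+-L(c-C).
\end{equation}

(i) We have $n\zeta_k=a_n(k/n)^{-\alpha}$ with $a_n\to1-\alpha$. Thus $S=\alpha\log n+O(1)$, and Theorem~\ref{thm:budget}(i) gives $\tau_0\sim\alpha\log n$.

The sums above converge to integrals against the density $(1-\alpha)u^{-\alpha}$ on $(0,1)$. This follows from dominated convergence, with a multiple of $u^{-\alpha}(1+|\log u|)$ as the dominating function. Under this density, $\log((1-\alpha)u^{-\alpha})$ has the law of $\log(1-\alpha)+\beta E$, where $\beta=\alpha/(1-\alpha)$ and $E$ is a standard exponential variable. Therefore
\[
C\to C_\alpha:=\beta-\log(1+\beta)>0 .
\]
At $c=C_\alpha+\beta\omega$ with $\omega\ge0$, the function \eqref{eq:root} converges to $\beta(e^{-1-\omega}-L\omega)$. Hence $R_L\to C_\alpha+\beta\omega_L$, where $\omega_L\ge0$ solves $\omega_Le^{\omega_L}=1/(eL)$. This also holds for $L=\infty$, with $\omega_\infty=0$. By Theorems~\ref{thm:capacity} and~\ref{thm:budget}(iii),
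\begin{equation}\label{eq:pareto}
\max\{C_\alpha/\kappa,\ \beta\omega_L\}\le\liminf_{n\to\infty}\tau_L\le\limsup_{n\to\infty}\tau_L\le C_\alpha+\beta\omega_L .
\end{equation}

(ii) Let $\alpha=1+\theta/\log n$ with $\theta\in\mathbb R$, and put $u_k=\log k/\log n$. Then $k^{-\alpha}=k^{-1}e^{-\theta u_k}$. The measures with mass $1/(k\log n)$ at $u_k$ converge weakly to Lebesgue measure on $[0,1]$. In particular, $\sum_kk^{-\alpha}$ is of order $\log n$, so $\ell_k/\log n=1-u_k+o(1)$ uniformly in $k$. It follows that
\[
\frac S{\log n}\to1,\qquad
\frac C{\log n}\to\frac{\int_0^1(1-u)e^{-\theta u}\,du}{\int_0^1e^{-\theta u}\,du}.
\]
The last ratio is $1/2$ for $\theta=0$, and it is $(1-e^{-\theta})^{-1}-\theta^{-1}$ otherwise. Theorems~\ref{thm:capacity} and~\ref{thm:budget}(i) give $\rho_\infty\sim S/C$.

(iii) For $\alpha>1$, the entropy of $\zeta$ is bounded in $n$, so $C=\log n-O(1)$. The claim follows from $C-1\le\tau_\infty\le\tau_0\le\log n$.
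\end{proof}

\begin{remark}
As $L\downarrow0$, both outer terms in \eqref{eq:pareto} are asymptotic to $\frac{\alpha}{1-\alpha}\log(1/L)$. Thus, for $\alpha<1$, a small short-sale budget replaces the long-only cost $\alpha\log n$ by a dimension-free cost that grows only logarithmically in $1/L$.
\end{remark}

\subsection{Example 3: The Shrunken Simplex}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Step 1: Lower bound.}
Let $n>1/\varepsilon$, and take a symmetric $\lambda$-pair with $1/\lambda=\tau_L^\delta(K_\varepsilon)$. The segment from $\bar e$ toward $e_1$ lies in $K_\varepsilon$ up to the first coordinate $m=\varepsilon$. Apply \eqref{eq:vertex} with $a=1/n$, $\eta=0$ and $b=b_L$. The integrand is at least $b_L^2/s-2b_L$. Hence $\lambda(b_L^2\log(n\varepsilon)-2b_L)\le b_L$, and
\[
\tau_L(K_\varepsilon)\ge b_L\log(n\varepsilon)-2 .
\]
For $L=0$, the bound $\tau_0\le\log n$ completes the proof. From now on let $L>0$ and $b\in(b_L,1]$.

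\emph{Step 2: Rate of the SEP.}
Write $y=(p-(1-b)\bar e)/b$ and $\Phi(p)=\mathcal H(y)$. Since $b>\varepsilon$, this function is smooth and positive near $\overline{K_\varepsilon}$. Using $by_i\le p_i$ and $\Phi\le\log n$,
\[
-\nabla^2\Phi(p)(v,v)=\sum_i\frac{v_i^2}{b^2y_i}\ge\frac{\Phi(p)}{b\log n}\sum_i\frac{v_i^2}{p_i}.
\]
So Proposition~\ref{prop:smooth} applies with $\lambda=1/(b\log n)$.

\emph{Step 3: Short position of the SEP.}
The weights are
\[
\pi_i(p)=\frac{p_i}{b\,\mathcal H(y)}\Big(-\log y_i+\frac{1-b}n\sum_j\log y_j\Big).
\]
Put $\sigma=\varepsilon/b<1$. On $K_\varepsilon$ we have $y\in\sigma\Dn+(1-\sigma)\bar e$. Hence $y_j\ge(1-\sigma)/n$, and concavity gives $\mathcal H(y)\ge(1-\sigma)\log n$.

Let $M=(1-b)\log(n/(1-\sigma))$. The expression in parentheses is at least $-\log y_i-M$, and so at least $-M$. It can be negative only if $y_i>e^{-M}$, which happens for at most $e^M$ indices. These stocks have total market weight at most $\varepsilon+e^M/n=\varepsilon+o(1)$. Uniformly on $K_\varepsilon$, the total short position is therefore at most
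\[
(\varepsilon+o(1))\,\frac{M}{(b-\varepsilon)\log n}\longrightarrow\frac{\varepsilon(1-b)}{b-\varepsilon}.
\]
The limit is less than $L$ because $b>b_L$. Thus the SEP respects the budget for large $n$, and $\tau_L(K_\varepsilon)\le b\log n$. Letting $b\downarrow b_L$ and using Step 1 completes the proof.
\end{proof}

\section{Conclusion}
The best guaranteed rate of relative arbitrage is governed by the size of the state space in the sense of information theory. With short selling, the relevant size is the Shannon capacity, and the comparison holds with sharp constants on every convex state space. Without short selling, on symmetric and capped state spaces, it is the Shtarkov regret. The ratio of the two explains why short selling adds little under a diversity bound alone, and why its value is unbounded for Pareto capital distributions that are flatter than Zipf's law.

Two questions remain open. For $0<L<\infty$ we determine the cost on a general symmetric state space only up to the factor $1+\kappa$, and we do not claim that this factor is sharp. For state spaces that are neither symmetric nor capped, we have no matching bounds for the long-only cost. All the results concern frictionless markets with bounded one-period moves, and transaction costs and stock-lending fees would require a separate analysis.

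\begin{thebibliography}{99}
\bibitem{AC88} P.~H. Algoet and T.~M. Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. \emph{Ann. Probab.} 16 (1988), 876--898.
\bibitem{BH13} E.~Bayraktar and Y.-J. Huang. Robust maximization of asymptotic growth under covariance uncertainty. \emph{Ann. Appl. Probab.} 23 (2013), 1817--1840.
\bibitem{CW25} S.~Campbell and T.-K.~L. Wong. A mathematical study of the excess growth rate. arXiv:2510.25740.
\bibitem{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{F02} E.~R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.
\bibitem{FK05} R.~Fernholz and I.~Karatzas. Relative arbitrage in volatility-stabilized markets. \emph{Ann. Finance} 1 (2005), 149--177.
\bibitem{FKR18} E.~R. Fernholz, I.~Karatzas and J.~Ruf. Volatility and arbitrage. \emph{Ann. Appl. Probab.} 28 (2018), 378--417.
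\bibitem{IL22} D.~Itkin and M.~Larsson. Robust asymptotic growth in stochastic portfolio theory under long-only constraints. \emph{Math. Finance} 32 (2022), 114--171.
\bibitem{KR12} C.~Kardaras and S.~Robertson. Robust maximization of asymptotic growth. \emph{Ann. Appl. Probab.} 22 (2012), 1576--1610.
\bibitem{KR21} C.~Kardaras and S.~Robertson. Ergodic robust maximization of asymptotic growth. \emph{Ann. Appl. Probab.} 31 (2021), 1787--1819.
\bibitem{K74} J.~H.~B. Kemperman. On the Shannon capacity of an arbitrary channel. \emph{Indag. Math. (Proc.)} 77 (1974), 101--115.
\bibitem{LSS25} J.-H. Lai, M.~Shkolnikov and H.~M. Soner. Relative arbitrage problem under eigenvalue lower bounds. arXiv:2512.17702.
\bibitem{LR21} M.~Larsson and J.~Ruf. Relative arbitrage: sharp time horizons and motion by curvature. \emph{Math. Finance} 31 (2021), 885--906.
\bibitem{NP87} W.~K. Newey and J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica} 55 (1987), 819--847.
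\bibitem{OC98} E.~Ordentlich and T.~M. Cover. The cost of achieving the best portfolio in hindsight. \emph{Math. Oper. Res.} 23 (1998), 960--982.
\bibitem{P19} S.~Pal. Exponentially concave functions and high dimensional stochastic portfolio theory. arXiv:1603.01865.
\bibitem{PW13} S.~Pal and T.-K.~L. Wong. Energy, entropy, and arbitrage. arXiv:1308.5376.
\bibitem{PW16} S.~Pal and T.-K.~L. Wong. The geometry of relative arbitrage. \emph{Math. Financ. Econ.} 10 (2016), 263--293.
\bibitem{PRS20} E.~Parini, J.~D. Rossi and A.~Salort. Reverse Faber--Krahn inequality for a truncated Laplacian operator. arXiv:2003.12107.
\bibitem{R70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{S87} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23 (1987), 175--186.
\bibitem{W15} T.-K.~L. Wong. Optimization of relative arbitrage. \emph{Ann. Finance} 11 (2015), 345--382.
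\bibitem{XC26} J.~Xu and X.~Cui. The geometry of admissible short selling in discrete-time stochastic portfolio theory. arXiv:2606.11191.
\bibitem{XC26b} J.~Xu and X.~Cui. Worst-case relative growth of functionally generated portfolios under restricted market-weight dynamics. arXiv:2610.41603.
\end{thebibliography}

\end{document}
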